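# Dirichlet Process Mixtures of Generalized Linear Models with Unlabeled Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Dirichlet process mixture of generalized linear models (DP-GLM) describes covariates and response jointly, so it can be conditioned on covariates whose responses are missing. We ask how many of these it can absorb. With $N$ covariate vectors in $d$ dimensions and $n$ labels, we show that a large $N$ makes the model forget its labels and predict from the prior. For the conjugate base measure we find the exact threshold. The DP-GLM is consistent for all bounded covariate densities on a cube if and only if $N=O(n^{1+2/d})$. For covariates on an $r$-dimensional set in general position, it passes from consistency to complete forgetting at $N\asymp n^{1+2/r}$. We also prove that the posterior has $O(N^{d/(d+2)})$ clusters given any $N$ points in a cube, and that this order cannot be improved.

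## 1 Introduction

We consider regression when most responses are missing. The data are
$$D=(X_1,\dots,X_N;\ Y_1,\dots,Y_n),\qquad n<N,$$
and the task is to predict the response at one of the unlabeled covariates.

The DP-GLM of Hannah, Blei and Powell (2009) handles such data without modification. It clusters the observations, and each cluster carries a covariate distribution and a GLM. Unlabeled covariates help to locate the clusters, and labels determine the GLMs. Shahbaba and Neal (2009) proposed this use of the model for problems where unlabeled data are plentiful.

Hannah et al. also observed that the covariate likelihood can swamp the response likelihood when there are many covariate dimensions. Our question is whether many covariate *observations* can do the same, and how many it takes.

They can, even in one dimension. As $N$ grows, the model resolves the covariate distribution more finely and its clusters shrink. Clusters share no information about the response, so a cluster with no label predicts from the base measure. The model therefore breaks down once the data are spread over more clusters than there are labels.

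To locate this point we determine how many clusters the posterior can sustain. Under an inverse-gamma prior on the variances, a cluster of width $h$ costs about $h^{-2}$ in log prior probability. Tiling an $r$-dimensional set then costs $h^{-r-2}$, which is of order $N$ when there are $N^{r/(r+2)}$ clusters. We prove that this calculation gives the correct threshold, with no logarithmic factors.

Section 2 reviews earlier work and Section 3 collects background. Section 4 sets up the model and Section 5 states the results. All proofs are in the Appendix.

## 2 Related work

Hannah et al. (2009) study the limit of the DP-GLM prediction when every covariate has a label. Wade et al. (2014) introduced enriched Dirichlet process mixtures to counter swamping by dimension. Chandra, Canale and Dunson (2023) showed that Bayesian partitions degenerate when the dimension grows and the sample size is fixed. In our results the dimension is fixed.

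Castelli and Cover (1995), Liang, Mukherjee and West (2007) and Dan et al. (2018) explain how unlabeled data help mixture models. Cozman, Cohen and Cirelo (2003) and Yang and Priebe (2011) show that such data can hurt a finite mixture through misspecification bias. The failure found here is of another kind, since the same model is consistent for the same distribution when it sees fewer unlabeled points. The closest analogue we know is graph Laplacian learning, which degenerates with infinitely many unlabeled points (Nadler, Srebro and Zhou, 2009). We know of no earlier threshold of this kind for Dirichlet process mixtures.

Work on the number of clusters has mostly assumed that the data come from a finite mixture. Miller and Harrison (2013) showed that this number is inconsistent, and Ascolani (2026) proved logarithmic growth for location mixtures. Rajkowski (2019) studied the modal partition with a fixed kernel variance. Our bound concerns the full posterior, with unknown scales and arbitrary bounded data.

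The proof of that bound borrows moment matching from Ghosal and van der Vaart (2001). It is in the spirit of the support bounds for the nonparametric MLE due to Lindsay (1983) and Polyanskiy and Wu (2020). Our consistency proof adapts the testing argument of Schwartz (1965). We also use the principle that exponentially small prior events remain negligible a posteriori (Barron, Schervish and Wasserman, 1999).

## 3 Mathematical background

**Dirichlet and gamma processes.** Write $(\alpha)_N=\alpha(\alpha+1)\cdots(\alpha+N-1)$. Let $P\sim\mathrm{DP}(\alpha\mathbb G)$ with $\mathbb G$ nonatomic, and draw $\theta_1,\dots,\theta_N$ from $P$. Their ties form a given partition, with cluster sizes $n_1,\dots,n_K$, with probability
$$\alpha^K\prod_c(n_c-1)!\,/\,(\alpha)_N. \tag{1}$$
The cluster values are independent draws from $\mathbb G$. Given $\theta_{1:N}$, we have $P\sim\mathrm{DP}(\alpha\mathbb G+\sum_i\delta_{\theta_i})$ (Ferguson, 1973; Antoniak, 1974).

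One can write $P=\Gamma/|\Gamma|$, where the masses and locations of the atoms of $\Gamma$ form a Poisson process with intensity $\alpha w^{-1}e^{-w}dw\,\mathbb G(d\theta)$. The total mass $|\Gamma|$ is $\mathrm{Gamma}(\alpha,1)$ and independent of $P$. For $L\ge0$, the Mecke equation (Last and Penrose, 2017, Theorem 4.4) gives
$$\mathbb E\Big[L(\Gamma)\sum w_1\cdots w_M\Big]=\int \mathbb E L\Big(\Gamma+\sum_{l\le M}w_l\delta_{\theta_l}\Big)\prod_{l\le M}\alpha e^{-w_l}dw_l\,\mathbb G(d\theta_l), \tag{2}$$
where the sum on the left runs over ordered $M$-tuples of distinct atoms.

**Empirical measures.** Let $X_1,\dots,X_N$ be i.i.d. from any law $F_0$ on $\mathbb R^d$. The relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) implies that, with probability tending to one uniformly in $F_0$,
$$\#\{i:X_i\in B\}\le C_d\,(NF_0(B)+\log N)\quad\text{for all axis-parallel boxes }B. \tag{3}$$
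We also use Hoeffding's inequality, which remains valid for sampling without replacement (Hoeffding, 1963).

## 4 The DP-GLM with unlabeled covariates

### 4.1 Model formulation

Write $\theta=(\xi,\beta)$. Here $\xi=(\mu,\sigma)$ is the covariate parameter and $\beta$ is the GLM parameter, including any dispersion. The model is
$$P\sim \mathrm{DP}(\alpha\,\mathbb G_x\times\mathbb G_y),\qquad \theta_i\mid P\sim P,$$
$$X_i\mid\theta_i\sim f_x(\cdot\mid\xi_i)=\prod_{j\le d}N(\mu_{ij},\sigma_{ij}^2),\qquad Y_i\mid X_i,\theta_i\sim f_y(\cdot\mid X_i,\beta_i).$$
All hyperparameters are fixed. We use the two diagonal base measures of Hannah et al., both of which have independent coordinates.

- *Conjugate:* $\sigma_j^{-2}\sim\mathrm{Gamma}(a_j,b_j)$ with rate $b_j$, and $\mu_j\mid\sigma_j\sim N(\lambda_j,\sigma_j^2/\nu_j)$.
- *Log-normal:* $\mu_j$ and $\log\sigma_j$ are independent normals.

The true pairs $(X_i,Y_i)$ are i.i.d. The covariate law $F_0$ lives on $[0,1]^d$, and the response has conditional density $f_0(y\mid x)$. Let $\kappa(x,\beta)=\mathrm{KL}\big(f_0(\cdot\mid x)\,\|\,f_y(\cdot\mid x,\beta)\big)$. We assume two conditions throughout.

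**(R1)** For every $\epsilon>0$ and $x_0\in[0,1]^d$ there is a set $B$ with $\mathbb G_y(B)>0$ such that $\kappa$ is bounded on $[0,1]^d\times B$, and $\kappa(x,\beta)\le\epsilon$ for all $\beta\in B$ and all $x$ near $x_0$.

**(R2)** For each $t$, the functions $x\mapsto F_y(t\mid x,\beta)$ have $L^1(Q)$ covering numbers that are bounded uniformly over finitely supported laws $Q$. Here $F_y$ is the distribution function of $f_y$.

**Example: Gaussian and Poisson models.** Suppose that $\mathbb G_y$ has full support. Condition (R1) holds if $Y\mid x$ is normal with continuous mean and continuous positive variance, or Poisson with continuous positive mean: take $B$ to be a small ball around a parameter with zero slopes. In both models $F_y(t\mid x,\beta)$ is a fixed monotone function of an affine function of $x$. Such classes are VC-subgraph, so (R2) holds (van der Vaart and Wellner, 1996, Section 2.6).

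**Example: Multinomial model.** The same argument gives (R1) for arbitrary continuous class probabilities. Each modeled probability has the form $1/(1+\sum_l e^{a_l(x)})$ with $a_l$ affine. This is 1-Lipschitz in each of the functions $1/(1+e^{a_l(x)})$, which gives (R2).

### 4.2 Posterior prediction

Limits are taken along an arbitrary sequence of pairs $(n,N)$ with $N\to\infty$ and $1\le n\le N/2$. We predict at the unlabeled point $X_N$, and write $\Pi$ for probability under the model.

The DP-GLM is **consistent** if, for every $t$,
$$\Pi(Y_N\le t\mid D)-\mathbb P(Y_N\le t\mid X_N)\to0\quad\text{in probability.}$$
It **forgets its labels** if the total variation distance between $\Pi(Y_N\in\cdot\mid D)$ and the prior prediction $\int f_y(\cdot\mid X_N,\beta)\,\mathbb G_y(d\beta)$ tends to zero in probability. For a categorical response these are statements about the estimated mean function, that is, the class probabilities.

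## 5 Asymptotic behavior with unlabeled covariates

### 5.1 Forgetting

Enough unlabeled data erase the labels, however regular the covariate density is.

**Theorem 5.1.** *Use either base measure, and let $F_0$ have a bounded density. The DP-GLM forgets its labels if*

1. *$n$ is fixed, or*
2. *the density is Lipschitz on $[0,1]^d$ and $n=o((\log N)^{d/2})$.*

The proof is in Appendix A-3.

### 5.2 The number of clusters

Let $K$ be the number of clusters among the $N$ observations.

**Theorem 5.2.** *Use the conjugate base measure.*

1. *There is a constant $C$, depending only on the prior, such that*
$$\sup_{x_1,\dots,x_N\in[0,1]^d}\Pi\big(K>CN^{d/(d+2)}\mid x_{1:N}\big)\to0.$$
2. *If $F_0$ has a bounded density, then $\Pi(K>\epsilon N^{d/(d+2)}\mid X_{1:N})\to0$ in probability for every $\epsilon>0$.*
3. *If $k_N=o(N^{d/(d+2)})$, there is a bounded density for which $\Pi(K>k_N\mid X_{1:N})\to1$ in probability along a subsequence.*

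Parts 1 and 2 are proved in Appendix A-4, and part 3 in Appendix A-5.

### 5.3 The threshold for covariates with a density

**Theorem 5.3.**

1. *With the conjugate base measure and $N=O(n^{1+2/d})$, the DP-GLM is consistent for every bounded covariate density.*
2. *With the conjugate base measure and $N/n^{1+2/d}$ unbounded, there are a bounded covariate density and a subsequence along which the DP-GLM forgets its labels. Neither depends on the response distribution.*
3. *With the log-normal base measure, the conclusion of part 2 holds as soon as $N/(n\log^2N)$ is unbounded.*

The proof is in Appendix A-5. The log-normal base measure makes narrow clusters cheap, and so its worst-case tolerance for unlabeled data is much lower.

### 5.4 The threshold for low-dimensional covariates

Unlabeled data are often expected to help most when the covariates have low intrinsic dimension. For $0<r<d$, call $F_0$ **$r$-dimensional** if there is a constant $C$ such that

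- its support can be covered by $Ct^{-r}$ cubes of side $t$, for every $t\le1$, and
- $F_0(B)\le C\,\mathrm{vol}(B)^{r/d}$ for every axis-parallel box $B$.

The threshold is sharp for each such law.

**Theorem 5.4.** *Use the conjugate base measure, and let $F_0$ be $r$-dimensional.*

1. *If $N/n^{1+2/r}\to0$, the DP-GLM is consistent.*
2. *If $N/n^{1+2/r}\to\infty$, it forgets its labels.*
3. *In the binary logistic model, if $N/n^{1+2/r}\not\to0$, consistency fails for some constant class probability in $(0,1)$.*

The proof is in Appendix A-6.

**Example: Covariates on a manifold.** Let $U$ have a bounded density on $[0,1]^r$. Let $X$ be a smooth function of $U$ whose Jacobian has no vanishing $r\times r$ minor. Any $r$ coordinates of $X$ then have a bounded density, so $F_0(B)$ is at most a constant times the product of any $r$ side lengths of $B$. The geometric mean of these bounds shows that $F_0$ is $r$-dimensional. For instance, one uniform covariate recorded twice has its threshold at $N\asymp n^3$.

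**Example: The plain Dirichlet process mixture.** Conditions (R1) and (R2) still hold when all slopes are fixed at zero. This is the model to which Hannah et al. compare the DP-GLM. Both models therefore have the thresholds above, and local slopes do not move them.

## 6 Conclusions and Future Work

The DP-GLM can absorb only a limited amount of unlabeled data. In the settings studied here, the limit is set by the dimension of the covariates and by the prior cost of a small variance.

Some questions remain open. The density constructed for Theorem 5.3 is rough. For a fixed Lipschitz density, we only place the breakdown between $N\asymp n^{1+2/d}$ and $\log N\asymp n^{2/d}$. For unbounded responses our results concern the predictive distribution, and convergence of its mean would also need uniform integrability. We have not treated full covariance matrices, hyperpriors, or enriched mixtures.

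## Appendix

### A-1 Preliminaries

Constants $c,C>0$ may change from line to line and never depend on $n$ or $N$. Let $\Pi_X$ and $\Pi_D$ be the posteriors of $(P,\theta_{1:N})$ given $X_{1:N}$ and given $D$. Square brackets denote expectation. An event $A$ is **overwhelming** if $\mathbb P\{\Pi_X(A^c)\le e^{-cN}\}\to1$ for some $c>0$.

Write $\underline\sigma$ and $\bar\sigma$ for the smallest and largest coordinates of $\sigma$, and put
$$z_i=\max_j\frac{|X_{ij}-\mu_{ij}|}{\sigma_{ij}},\qquad \mathcal E=\sum_{\text{clusters }c}\underline\sigma_c^{-2},\qquad \Xi_R=\{\xi:\|\mu\|_\infty\le R,\ \bar\sigma\le R\}.$$
On $\Xi_R$ the density of $\mathbb G_x$ is at least $e^{-C\psi(\underline\sigma)}$. Here $\psi(s)=1+s^{-2}$ in the conjugate case and $\psi(s)=1+\log^2s$ in the log-normal case. Put $b=\min_jb_j$.

Let $S_k$ be the total size of the $k$ largest clusters. On the event (3), for all $k$ and $\rho$,
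$$S_k\le\#\{i:\|X_i-\mu_i\|_\infty>\rho\}+Ck\Big(N\sup_BF_0(B)+\log N\Big), \tag{A-1}$$
where $B$ runs over cubes of side $2\rho$.

For $0<\eta\le1$, partition the covariate parameters into **$\eta$-cells**
$$\Delta=\{\xi:\ e^{-\eta}s_j<\sigma_j\le s_j,\ \ l_j\eta s_j\le\mu_j<(l_j+1)\eta s_j\ \text{ for all }j\},$$
with $s_j\in e^{\eta\mathbb Z}$ and $l_j\in\mathbb Z$. The *width* of $\Delta$ is $s(\Delta)=\min_js_j$. Summing a geometric series in each coordinate gives
$$\#\{\Delta:\ \Delta\cap\Xi_R\ne\emptyset,\ s(\Delta)\ge s\}\le C_{R,\eta}\,s^{-d}. \tag{A-2}$$

For a finite measure $H$ on covariate parameters, let $f_H=\int f_x(\cdot\mid\xi)H(d\xi)$ and $L(H)=\prod_{i\le N}f_H(X_i)$. Let $\Gamma$ be the gamma process for $\alpha\mathbb G_x$. Let $m_N$ be the marginal density of $X_{1:N}$ under the model, so that $Z:=\mathbb EL(\Gamma)=(\alpha)_Nm_N$.

**Lemma A-1.** *For $1\le M\le N$,*
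$$\int\mathbb EL\Big(\Gamma+\sum_{l\le M}w_l\delta_{\xi_l}\Big)\prod_le^{-w_l}dw_l\,\mathbb G_x(d\xi_l)\le N^{CM}Z. \tag{A-3}$$
*Given sets $U_1,\dots,U_M$ and a probability vector $p$, let $g=\sum_lp_l\inf_{\xi\in U_l}f_x(\cdot\mid\xi)$. Then*
$$m_N\ge N^{-CM}\prod_l\mathbb G_x(U_l)\prod_ig(X_i). \tag{A-4}$$

*Proof.* The left side of (2) is at most $\mathbb E[L(\Gamma)|\Gamma|^M]=Z\,(\alpha+N)_M$, which gives (A-3). For (A-4), restrict the integral to $\xi_l\in U_l$ and $w_l\in[Np_l,Np_l+1]$. There the integrand is at least $N^Ne^{-N-M}\prod_ig(X_i)$. Finally, $(\alpha)_N\le N^C(N/e)^N$. ∎

### A-2 Criteria for forgetting and consistency

Let $W=\prod_{i\le n}f_y(Y_i\mid X_i,\beta_i)/f_0(Y_i\mid X_i)$. For any event $A$ that does not involve the labels,
$$\Pi_D(A)=\frac{\Pi_X[W1_A]}{\Pi_X[W]},\qquad \mathbb E\big(\Pi_X[W1_A]\mid X_{1:N}\big)\le\Pi_X(A). \tag{A-5}$$
We bound the denominator with the help of the following condition.

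**(L)** For every $\epsilon>0$, with probability tending to one under $\mathbb P\otimes\Pi_X$, we have $S_{\lfloor\epsilon n\rfloor}\ge(1-\epsilon)N$ and $\#\{i:\|X_i-\mu_i\|_\infty>\epsilon\}\le\epsilon N$.

**Lemma A-2.** *We always have $\Pi_X[W]\ge e^{-O_P(n)}$. Under (L), $\Pi_X[W]\ge e^{-o_P(n)}$.*

*Proof.* Fix $\epsilon>0$. By (R1) and compactness there are $\rho,p,\bar\kappa>0$ and a map $\mu\mapsto B(\mu)$, taking finitely many values, such that $\mathbb G_y(B(\mu))\ge p$ and, for $\beta\in B(\mu)$,

- $\kappa(x,\beta)\le\bar\kappa$ for all $x$ in the cube, and
- $\kappa(x,\beta)\le\epsilon$ if also $\|x-\mu\|_\infty\le\rho$.

Under $\Pi_X$, given $\xi_{1:N}$, the cluster parameters $\beta_c$ are i.i.d. from $\mathbb G_y$. Define $\tilde\Pi$ by drawing $\beta_c$ from $\mathbb G_y(\cdot\mid B(\mu_c))$ instead, for each of the $K_{\rm lab}$ clusters that contain a label. Jensen's inequality gives
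$$-\log\Pi_X[W]\le\log(1/p)\,\Pi_X[K_{\rm lab}]-\tilde\Pi[\log W].$$
Take expectations, and note that $\mathbb E(\log\Pi_X[W])_+\le\mathbb E\,\Pi_X[W]\le1$. Under $\mathbb P\otimes\Pi_X$ we obtain
$$\mathbb E(\log\Pi_X[W])_-\le1+\log(1/p)\,\mathbb EK_{\rm lab}+n\epsilon+n\bar\kappa\Pr(\|X_1-\mu_1\|_\infty>\rho).$$
This is $O(n)$, since $K_{\rm lab}\le n$.

Now assume (L), which forces $n\to\infty$. The pairs $(X_i,\xi_i)$ are exchangeable, so the last probability tends to zero. For any $\epsilon'>0$, $K_{\rm lab}$ is at most $\epsilon'n$ plus the number of labeled points outside the $\lfloor\epsilon'n\rfloor$ largest clusters, with ties broken by parameter value. Exchangeability then gives $\mathbb EK_{\rm lab}\le(2\epsilon'+o(1))n$. Both $\epsilon'$ and $\epsilon$ are arbitrary. ∎

By (A-5) and Lemma A-2, with limits in probability,
$$-n^{-1}\log\Pi_X(A)\to\infty\quad\Longrightarrow\quad\Pi_D(A)\to0. \tag{A-6}$$

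**Lemma A-3.** *If $-n^{-1}\log\Pi_X(S_n>\epsilon N)\to\infty$ in probability for every $\epsilon>0$, the DP-GLM forgets its labels.*

*Proof.* Given $D$ and a partition in which the cluster of $X_N$ has no label, $\beta_N$ has law $\mathbb G_y$. So the total variation distance is at most the posterior probability that this cluster has a label. By symmetry among the unlabeled points, that probability has expectation at most $\mathbb E\,\Pi_D[S_n]/(N-n)$. This tends to zero by (A-6). ∎

**Lemma A-4.** *Assume (L). Suppose that for every $\epsilon>0$ there is an $R$ with the following property. For all $\eta\in(0,1]$ and $\delta>0$ there is a nonrandom family $\mathfrak S$ of sets of $\eta$-cells such that*

- *for large $N$, $\log|\mathfrak S|\le\delta n$ and $|\mathcal S|\le\delta n$ for all $\mathcal S\in\mathfrak S$, and*
- *overwhelmingly, for some $\mathcal S\in\mathfrak S$, all but $\epsilon N$ indices have $\xi_i\in\bigcup\mathcal S$ and $z_i\le R$.*

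*Then the DP-GLM is consistent.*

*Proof.* Fix $t$ and $\epsilon<1/4$. Put $u_0(x)=\mathbb P(Y\le t\mid X=x)$,
$$u_P(x)=\frac{\int f_x(x\mid\xi)F_y(t\mid x,\beta)\,dP}{\int f_x(x\mid\xi)\,dP},\qquad\|u\|=\frac1N\sum_{i\le N}|u(X_i)|.$$
We build a net for the functions $u_P$ and then test against its elements. The constant $\delta\le\epsilon^2$ is chosen in Step 3.

*Step 1: rounding.* Let $k_\Delta$ be the kernel with means $l_j\eta s_j$ and scales $s_j$, set to zero unless $|x_j-l_j\eta s_j|\le(R+1)s_j$ for all $j$. If $\xi_i\in\Delta$ and $z_i\le R$, then $k_\Delta(X_i)>0$. Choose $\eta$ so small that $f_x(x\mid\xi)/k_\Delta(x)\in[e^{-\epsilon},e^\epsilon]$ whenever $\xi\in\Delta$ and $k_\Delta(x)>0$. By scaling, one $\eta$ serves for all cells.

Put $\tau=\epsilon^3/(16\delta n)$. For $\Delta\in\mathcal S$, let $w_\Delta=0$ if $P(\Delta)<\tau/\epsilon$. Otherwise let $w_\Delta$ be $P(\Delta)$ rounded down to a multiple of $\tau$. Each $\mathcal S$ admits at most $2^{\delta n+1/\tau}$ vectors $w$. The cells of $\mathcal S$ with $w_\Delta=0$ have total mass at most $\epsilon^2/16$.

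Given $\theta_{1:N}$, we can write $P\ge T^{-1}\sum_ie_i\delta_{\theta_i}$, with i.i.d. standard exponentials $e_i$ and $T\sim\mathrm{Gamma}(\alpha+N,1)$. Overwhelmingly, $T\le2N$ and at most $\epsilon N/2$ of the $e_i$ are below $\epsilon/4$. In that case every set of mass at most $\epsilon^2/16$ contains at most $\epsilon N$ of the $\theta_i$.

Call $i$ *covered* if $\xi_i$ lies in a cell $\Delta\in\mathcal S$ with $w_\Delta k_\Delta(X_i)>0$. We have shown that, overwhelmingly, some $\mathcal S$ covers all but $2\epsilon N$ indices. Given $P$ and the covariates, the $\theta_i$ are independent with laws proportional to $f_x(X_i\mid\xi)P(d\theta)$. Let $\pi_i(\mathcal S)$ be the conditional probability that $i$ is not covered. Hoeffding's inequality and a union bound over $\mathfrak S$ show that
$$\mathcal G=\Big\{P:\ \sum_i\pi_i(\mathcal S)\le3\epsilon N\text{ for some }\mathcal S\in\mathfrak S\Big\}$$
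is overwhelming.

*Step 2: the net.* For $P\in\mathcal G$ and a corresponding $\mathcal S$, define
$$r_\Delta=\frac{w_\Delta k_\Delta}{\sum_{\Delta'}w_{\Delta'}k_{\Delta'}},\qquad v_\Delta(x)=\int F_y(t\mid x,\beta)\,P(d\theta\mid\xi\in\Delta),$$
with $0/0=0$. Given that $i$ is covered, the law of $\theta_i$ has density $1+O(\epsilon)$ with respect to $\sum_\Delta r_\Delta(X_i)P(\cdot\mid\xi\in\Delta)$. Hence
$$\Big|u_P(X_i)-\sum_\Delta r_\Delta(X_i)v_\Delta(X_i)\Big|\le\pi_i(\mathcal S)+O(\epsilon),$$
with an absolute implied constant.

Let $Q_\Delta\propto\sum_ir_\Delta(X_i)\delta_{X_i}$. By Maurey's sampling argument, $v_\Delta$ is within $\epsilon$ in $L^1(Q_\Delta)$ of an average of $\lceil\epsilon^{-2}\rceil$ functions $F_y(t\mid\cdot,\beta)$. By (R2), the possible $v_\Delta$ therefore have a $2\epsilon$-net in $L^1(Q_\Delta)$ whose size is bounded in terms of $\epsilon$. Replacing every $v_\Delta$ by a net point changes $\sum r_\Delta v_\Delta$ by at most $2\epsilon$ in $\|\cdot\|$.

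Thus $\{u_P:P\in\mathcal G\}$ has a $C_1\epsilon$-net of size at most $e^{C(\epsilon)\delta n}$, where $C_1$ is absolute and $C(\epsilon)$ does not depend on $\delta$.

*Step 3: testing.* Choose $\delta$ with $C(\epsilon)\delta\le\epsilon^2$. Condition on the unordered covariate sample. This fixes $\mathcal G$, the net, and the law of $P$ under $\Pi_X$. It also makes $X_{1:n}$ a sample without replacement. For $u$ in the net, let
$$T_u=\frac1n\sum_{i\le n}\operatorname{sgn}\big(u(X_i)-u_0(X_i)\big)\big(1\{Y_i\le t\}-u_0(X_i)\big),$$
and let $\chi=1\{\max_uT_u>\epsilon\}$. Under the truth, Hoeffding's inequality gives $\mathbb E\chi\le e^{-n\epsilon^2}$.

Let $A=\{P:\|u_P-u_0\|>(2C_1+2)\epsilon\}$. Suppose the labels are drawn from the conditional law defined by some $P\in A\cap\mathcal G$, and let $u$ be the net point nearest to $u_P$. Then $T_u$ has mean at least $\|u-u_0\|-\|u-u_P\|\ge2\epsilon$. Apply Hoeffding's inequality once to the labels and once to the sampling. It shows that $\chi=0$ has probability at most $2e^{-n\epsilon^2/8}$.

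The likelihood ratio of this label law to the true one is $\Pi_X[W\mid P]$. Therefore
$$\mathbb E\big\{(1-\chi)\,\Pi_X[W1_{A\cap\mathcal G}]\big\}\le2e^{-n\epsilon^2/8}.$$
Also $\Pi_X[W1_{\mathcal G^c}]=O_P(e^{-cN})$ by (A-5). Lemma A-2 now gives $\Pi_D(A)\to0$. As $\epsilon$ is arbitrary, $\mathbb E\,\Pi_D[\|u_P-u_0\|]\to0$.

Finally, $\Pi(Y_N\le t\mid D)=\Pi_D[u_P(X_N)]$. By symmetry among the $N-n\ge N/2$ unlabeled points, its mean absolute error is at most $2\,\mathbb E\,\Pi_D[\|u_P-u_0\|]$. ∎

### A-3 Proof of Theorem 5.1

Let $F_0$ have a bounded density $f_0$ that vanishes outside $E\subseteq[0,1]^d$. Put $\ell_N=\log_+(\prod_if_0(X_i)/m_N)$.

**Lemma A-5.** *We have $\mathbb E\ell_N=o(N)$. If $f_0$ is Lipschitz on the cube, then $\mathbb E\ell_N=O(N^{1-\gamma})$ for some $\gamma>0$.*

*Proof.* Let $1/s$ be a large integer. Divide the cube into cubes $Q_l$ of side $s^2$, and put
$$U_l=Q_l\times[s,s+s^2]^d,\qquad g_1=\sum_lF_0(Q_l)\inf_{\xi\in U_l}f_x(\cdot\mid\xi).$$
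After rescaling by $1/s$, each $U_l$ has diameter $O(s)$, so each infimum has integral at least $1-Cs$. Also $g_1\le f_0*\phi_s$, where $\phi_s$ is the $N(0,s^2I)$ density. Hence
$$\delta:=s+\|f_0-g_1\|_1\le Cs+\|f_0-f_0*\phi_s\|_1\to0\quad\text{as }s\to0.$$

Let $g=(1-\delta)g_1+\delta\inf_{\xi\in U_0}f_x(\cdot\mid\xi)$, where $U_0=[0,1]^d\times[1,2]^d$. Then $g\ge c\delta$ on the cube and $\int(f_0-g)_+\le2\delta$. Since $u\log u\le(u-1)(1+\log u)$ for $u\ge1$,
$$\int f_0\log_+(f_0/g)\le C\delta\log(1/\delta).$$
By (A-4),
$$\mathbb E\ell_N\le CN\delta\log(1/\delta)+Cs^{-2d}(s^{-2}+\log N).$$
For the first claim, let $N\to\infty$ and then $s\to0$. In the Lipschitz case $\delta\le Cs$, and we take $s\asymp N^{-1/(2d+3)}$. ∎

For any event $A$, the variable $\Pi_X(A)\,m_N/\prod_if_0(X_i)$ has mean at most $\Pi(A,\,X_{1:N}\in E^N)$. Thus
$$\Pi_X(A)\le O_P(1)\,e^{\ell_N}\,\Pi(A,\ X_{1:N}\in E^N). \tag{A-7}$$
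We apply this to three events. The first two bounds use that, under the model, the $X_i$ are independent given $\xi_{1:N}$.

- **(D1)** For $R=R(\epsilon)$ large, $\Pi(\#\{i:z_i>R\}>\epsilon N)\le e^{-\epsilon^2N/2}$, by Hoeffding's inequality.
- **(D2)** If every kernel with $\bar\sigma>h$ gives mass at least $\lambda$ to $E^c$, then $\Pi(\#\{i:\bar\sigma_i>h\}>\epsilon N,\ X_{1:N}\in E^N)\le e^{-\lambda\epsilon N}$. Since $E\subseteq[0,1]^d$, we may always take $\lambda=ce^{-1/h^2}$.
- **(D3)** In the conjugate case, $\Pi[e^{b\mathcal E/2}]\le\Pi[C^K]=(C\alpha)_N/(\alpha)_N$ by (1). Hence $\Pi(\mathcal E>\epsilon N)\le N^{C}e^{-b\epsilon N/2}$.

Off the events in (D1) and (D2), inequality (A-1) with $\rho=Rh$ gives
$$S_n\le2\epsilon N+Cn\big(N(Rh)^d+\log N\big). \tag{A-8}$$

For fixed $n$, take $h$ small and fixed. Then $S_n\le3\epsilon N$ is overwhelming, by (A-7) and Lemma A-5.

In the Lipschitz case take $h^{-2}=(\gamma/2)\log N$. Then $nh^d\to0$ and $\lambda=cN^{-\gamma/2}$. So $\Pi_X(S_n>3\epsilon N)\le\exp(-cN^{1-\gamma/2})$ with probability tending to one.

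In both cases Lemma A-3 applies. ∎

### A-4 Proof of Theorem 5.2, parts 1 and 2

Here the base measure is conjugate, and constants do not depend on the data.

Given the partition and the covariates, the pairs $(\mu_{cj},\sigma_{cj})$ are independent, with
$$\sigma_{cj}^{-2}\sim\mathrm{Gamma}(a_j+n_c/2,\,B_{cj}),\qquad\mu_{cj}\mid\sigma_{cj}\sim N\big(\hat\mu_{cj},\,\sigma_{cj}^2/(\nu_j+n_c)\big),$$
where $B_{cj}\le Cn_c$ and $|\hat\mu_{cj}|\le C$. Completing the square shows that
$$\sigma_{cj}^{-2}\Big(b_j+\frac{\nu_j}2(\mu_{cj}-\lambda_j)^2+\frac12\sum_{i\in c}(X_{ij}-\mu_{cj})^2\Big)\sim\mathrm{Gamma}\Big(a_j+\frac{n_c+1}2,\,1\Big).$$
The sum of these variables is gamma with shape at most $CN$. So for some $C_0$,
$$\Pi_X\Big(\mathcal E+\sum_iz_i^2>C_0N\Big)\le e^{-N}. \tag{A-9}$$

The same formulas give an $R_0$ such that each cluster independently has $\xi_c\in\Xi_{R_0}$ with probability at least $1/2$. Let $K'$ count these clusters. Given the partition, $K'<K/4$ has probability at most $e^{-K/8}$. It therefore suffices to bound $K'$.

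Let $\Pi^*$ be the law of $\Gamma$ reweighted by $L(\Gamma)/Z$. Under $\Pi^*$, $\Gamma$ is the $\xi$-marginal of a draw of $P$ from $\Pi_X$, multiplied by an independent $\mathrm{Gamma}(\alpha+N,1)$ variable. Given $\xi_{1:N}$, it is a gamma process for $\alpha\mathbb G_x+\sum_i\delta_{\xi_i}$. So with probability tending to one, $|\Gamma|\le2N$ and every cluster is an atom of mass at least $N^{-2}$.

Take $\eta=1$. For a cell $\Delta$ that meets $\Xi_{R_0}$, let $J_\Delta$ count the atoms in $\Delta$ of mass at least $N^{-2}$, and put $\Lambda=s(\Delta)^{-2}$. The next lemma bounds $J_\Delta$ by showing that a few atoms can replace all the atoms in a cell.

**Lemma A-6.** *Let $1\le V\le4N$ and $T=\log(e+V/\Lambda)$. For large $N$ and all $k\ge1$,*
$$\Pi^*\big(J_\Delta\ge k,\ \Gamma(\Delta)\le V\big)\le e^{CT^d(\Lambda+\log N)}\,\frac{(Ce^{-b\Lambda/2}\log N)^k}{k!}.$$

*Proof.* Change coordinates so that $\Delta$ becomes $[0,1)^d\times(1/e,1]^d$. Let $\varphi$ be the $N(0,4I)$ density. For $\xi\in\bar\Delta$ we have $f_x(x\mid\xi)=\varphi(x)e^{q_\xi(x)}$, where $q_\xi$ is quadratic and
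$$|q_\xi(x)|\le C(1+|x|^2),\qquad q_\xi(x)\le C-|x|^2/4.$$
For $|x|^2\ge CT$ we get $e^{q_\xi}\le e^{-T}$. For $|x|^2\le CT$, truncating the exponential series after $C'T$ terms approximates $e^{q_\xi}$ to within $e^{-T}$. The truncated series are polynomials in $x$ of degree $O(T)$, so they lie in a space of dimension $O(T^d)$.

Let $H$ be a measure on $\Delta$ with $|H|\le V$. By Carathéodory's theorem there is a measure $H'$ on $\bar\Delta$, with $M-1\le CT^d$ atoms, that has the same mass as $H$ and the same integral of the truncated series. Since $e^{-T}V\le\Lambda$,
$$f_H\le f_{H'}+2\Lambda\varphi\quad\text{everywhere.}$$

On $\bar\Delta$ we have $|\nabla_\xi f_x|\le C\varphi$. So moving each atom of $H'$ by at most $1/N$ within $\bar\Delta$ lowers $f_{H'}$ by at most $C\varphi$. Every kernel with parameter in $[0,1]^d\times[3,4]^d$ is at least $c\varphi$. An $M$th atom in that box, of mass at least $C(\Lambda+1)$, makes up both deficits. The resulting mixture is at least $f_H$ everywhere.

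Restrict the integral in (A-3) to these locations, and let each mass range over the unit interval above its target. Each of the $M$ location sets has $\mathbb G_x$-mass at least $e^{-C(\Lambda+\log N)}$. Let $\Gamma'$ be the restriction of $\Gamma$ to $\Delta^c$. For every $\Gamma$ and every such $H$, the integral over the inserted atoms is then at least
$$L(\Gamma'+H)\,e^{-|H|}\,e^{-CM(\Lambda+\log N)}.$$
Put $L^*=\sup_HL(\Gamma'+H)e^{-|H|}$. Taking the supremum over $H$ and then the expectation, (A-3) yields
$$\mathbb EL^*\le Z\,e^{CT^d(\Lambda+\log N)}.$$

On the event $\Gamma(\Delta)\le V$ we have $L(\Gamma)\le L^*e^{\Gamma(\Delta)}\le e^4L^*e^{(1-1/N)\Gamma(\Delta)}$. The variable $L^*$ is independent of the atoms in $\Delta$. So the probability in the lemma is at most
$$\frac{e^4\,\mathbb EL^*}{Z}\ \mathbb E\big[e^{(1-1/N)\Gamma(\Delta)}1\{J_\Delta\ge k\}\big].$$
The exponential factor has mean $N^{\alpha\mathbb G_x(\Delta)}\le N^\alpha$. Tilting by it makes $J_\Delta$ Poisson with mean
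$$\alpha\mathbb G_x(\Delta)\int_{N^{-2}}^\infty w^{-1}e^{-w/N}dw\le Ce^{-b\Lambda/2}\log N.$$
A Poisson variable with mean $\lambda$ is at least $k$ with probability at most $\lambda^k/k!$. ∎

First consider cells with $\log N\le\Lambda\le N$. Take $k=\lceil C_2T^d\rceil$. For large $C_2$ and $N$, the bound in Lemma A-6 is below $N^{-d-1}$. By (A-2) there are $O(N^{d/2})$ such cells. A union bound over these cells and over dyadic $V$ shows that, with probability tending to one, they all satisfy
$$J_\Delta\le C\big(1+\Gamma(\Delta)s(\Delta)^2\big)^{1/4}.$$

For the $O((\log N)^{d/2})$ cells with $\Lambda<\log N$, take $V=4N$ and $k=\lceil(\log N)^{d+2}\rceil$. With probability tending to one, they contain at most $(\log N)^C$ clusters in total.

Now let $h=AN^{-1/(d+2)}$ with $A\ge1$. For a width $s\ge h$ we have $s^{-d}\le Ns^2$. By (A-2), Hölder's inequality and $|\Gamma|\le2N$,
$$\sum_{s(\Delta)=s}\big(1+\Gamma(\Delta)s^2\big)^{1/4}\le Cs^{-3d/4}(Ns^2)^{1/4}.$$
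Summing over $s\in e^{\mathbb Z}$ with $s\ge h$ gives at most $CA^{-(3d-2)/4}N^{d/(d+2)}$. Cells of width below $h$ contain at most $h^2\mathcal E$ clusters. Therefore
$$K'\le\big(CA^{-1/4}+A^2\mathcal E/N\big)N^{d/(d+2)}+(\log N)^C.$$

For part 1, take $A=1$ and use (A-9). For part 2, (D3), (A-7) and Lemma A-5 give $\mathcal E/N\to0$ in posterior probability, and $A$ may be taken arbitrarily large. ∎

### A-5 Proof of Theorem 5.3

**Part 1.** Here $N^{d/(d+2)}=O(n)$. By (A-7) and Lemma A-5, the complements of the events in (D1)–(D3) are overwhelming for fixed $\epsilon$ and $h$. Condition (L) follows from Theorem 5.2(2), together with (D1) and (D2) for small $h$.

It remains to construct the family in Lemma A-4. By (D1) and (D2), overwhelmingly all but $\epsilon N$ indices have $z_i\le R$ and $\bar\sigma_i\le1$. These indices have $\xi_i\in\Xi_{R+1}$.

For $\zeta>0$, let $\mathfrak S$ consist of all sets $\mathcal S$ of $\eta$-cells that meet $\Xi_{R+1}$ and satisfy $\sum_{\Delta\in\mathcal S}s(\Delta)^{-2}\le\zeta N$. By (D3), the occupied cells that meet $\Xi_{R+1}$ overwhelmingly form such a set.

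Put $h=(\zeta N)^{-1/(d+2)}$, so that $h^2\zeta N=h^{-d}$. Splitting the cells at width $h$ and using (A-2) gives $|\mathcal S|\le Ch^{-d}$. Moreover,
$$|\mathfrak S|\le e^{h^2\zeta N}\prod_\Delta\big(1+e^{-h^2/s(\Delta)^2}\big)\le\exp\Big\{Ch^{-d}\Big(1+\sum_{l\ge0}2^{ld}e^{-4^l}\Big)\Big\}.$$
The constants do not depend on $\zeta$. Both $|\mathcal S|$ and $\log|\mathfrak S|$ are thus at most $C(\zeta N)^{d/(d+2)}$, which is below $\delta n$ for small $\zeta$. Lemma A-4 applies.

**Parts 2 and 3.** Pass to a subsequence along which the stated ratio tends to infinity. Take $h^{-d}\asymp(nN^{d/(d+2)})^{1/2}$ in the conjugate case and $h^{-d}\asymp(nN)^{1/2}/\log N$ in the log-normal case. Then
$$nh^d\to0,\qquad h^{-d}\big(\psi(h)+\log N\big)=o(N),\qquad n\log N=o(N). \tag{A-10}$$

We construct sets $[0,1]=I_0\supset I_1\supset\cdots$, each a finite union of disjoint closed intervals of equal length, together with pairs $(n_k,N_k)$. Put $N_0=1$ and $\eta_k=2^{-k}/(dN_{k-1})$.

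Fix $k$ and let $N$ be large. Adjust $h$ by a bounded factor so that it divides the interval length in $I_{k-1}$. Cut $I_{k-1}$ into pieces of length $h$, and keep the closed middle part of length $(1-\eta_k)h$ of each piece. Call the result $I$, and let $F_0$ be uniform on $E=I^d$. This law depends on $N$, but its density is bounded uniformly in $N$. So (A-7) and (A-8) still apply. We need two further facts.

*Wide kernels put mass outside $E$.* Every interval of length $h$ has Lebesgue measure at least $\eta_kh$ outside $I$. If $\sigma_j>h$, then $[\mu_j-\sigma_j,\mu_j+\sigma_j]$ contains at least $\sigma_j/h$ nonoverlapping intervals of length $h$. So (D2) holds with $\lambda=\eta_k/\sqrt{2\pi e}$, which does not depend on $N$.

*The fit is cheap.* Take the function $g$ from Lemma A-5 for the uniform density on $[0,1]^d$, with $s$ fixed. Map a copy of it, with its parameter sets, affinely onto each of the at most $h^{-d}$ cubes of $E$. Give the copies equal weights. Then (A-4) gives
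$$\mathbb E\ell_N\le CN\delta\log(1/\delta)+C_sh^{-d}\big(\psi(h)+\log N\big).$$
By (A-10), and since $s$ is arbitrary, $\mathbb E\ell_N=o(N)$.

Now (A-7), (A-8) and (A-10) show that $S_n\le N/k$ is overwhelming. Since $N/n\to\infty$, we can choose a pair $(n_k,N_k)$ with $N_k>N_{k-1}$ such that
$$\mathbb P\big\{\Pi_X(S_{n_k}>N_k/k)\le e^{-kn_k}\big\}\ge1-1/k. \tag{A-11}$$
Let $I_k$ be the corresponding set $I$.

Finally, let $F_0$ be uniform on $E_\infty=\bigcap_kI_k^d$. We have
$$\mathrm{vol}(E_\infty)/\mathrm{vol}(I_k^d)=\prod_{j>k}(1-\eta_j)^d\ge1-2^{-k}/N_k.$$
So $E_\infty$ has positive volume. Uniform samples of size $N_k$ from $E_\infty$ and from $I_k^d$ are within $2^{-k}$ in total variation. Hence the event in (A-11) has probability at least $1-1/k-2^{-k}$ under this one fixed law. Lemma A-3 applies along $(n_k,N_k)$. The construction did not involve the response. ∎

For Theorem 5.2(3), run the construction with $n=\max(1,\lceil k_N\rceil)$, and note that $S_n<N$ implies $K>n$. ∎

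### A-6 Proof of Theorem 5.4

Put $h=N^{-1/(r+2)}$, so that $Nh^2=h^{-r}$. We work on the event (3). The main step is to show that the posterior selects the bandwidth $h$ in every coordinate.

**Lemma A-7.** *For every $\epsilon>0$ there is an $R$ such that, overwhelmingly, all but $\epsilon N$ indices have $z_i\le R$ and $\sigma_i\in[h/R,Rh]^d$.*

*Proof.* Cover the support with $M\le Ch^{-r}$ cubes $Q_l$ of side $h$. Apply (A-4) with $U_l=Q_l\times[h,2h]^d$ and equal weights. Since $M(h^{-2}+\log N)\le CN$, this gives
$$m_N\ge(ch^{r-d})^N. \tag{A-12}$$

Let $v(\xi)=\prod_j\sigma_j$ and $\omega(\xi)=\max(1,v/h^d)^{1-r/d}$. We claim that
$$\Pi_X\Big[1\{\mathcal E\le C_0N\}\prod_i\omega(\xi_i)\Big]\le C^N. \tag{A-13}$$

Apply (3) to the boxes $\{x:|x_j-\mu_j|\le l\sigma_j\text{ for all }j\}$, for $l=1,2,\dots$. For fixed $p\in(0,1]$ and all $\xi$, this gives
$$\frac1N\sum_if_x(X_i\mid\xi)^p\le C_p\,v^{-p}\Big(v^{r/d}+\frac{\log N}N\Big). \tag{A-14}$$

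Take any cluster parameters $\xi_1^*,\dots,\xi_K^*$ with $\mathcal E\le C_0N$, and any probability vector $w$. Write
$$\sum_cw_c\,\omega(\xi_c^*)f_x(\cdot\mid\xi_c^*)=g_1+g_2,$$
where $g_1$ collects the terms with $v>h^d$. By (A-14) with $p=1$, the sample mean of $g_1$ is at most $Ch^{r-d}$.

Each term of $g_2$ has $\omega=1$ and $\underline\sigma\le h$. The bound on $\mathcal E$ shows that there are at most $C_0h^{-r}$ such terms, and that each has $v\ge(C_0N)^{-d/2}$. Fix $p\le r/d$ with $dp/2<2/(r+2)$. Then the right side of (A-14) is at most $Ch^{r-dp}$ for each term. Over these terms, $\sum w_c^p\le(C_0h^{-r})^{1-p}$. By subadditivity of $u\mapsto u^p$, the sample mean of $g_2^p$ is at most $Ch^{(r-d)p}$.

By Jensen's inequality the same bound holds for $g_1^p$. The inequality of arithmetic and geometric means then gives
$$\prod_i(g_1+g_2)(X_i)\le(Ch^{r-d})^N. \tag{A-15}$$

Now write $m_N$ times the left side of (A-13) as a sum over ordered partitions, using (1) divided by $K!$. Fix the cluster sizes and put $w_c=n_c/N$. Since $\prod_c(n_c-1)!\le N^N\prod_cw_c^{n_c}$, an assignment $(c_i)$ with these sizes has prior weight at most $C^N\prod_iw_{c_i}$. Extending the sum to all assignments produces the left side of (A-15), integrated against a probability measure on the $\xi_c^*$. There are at most $2^N$ size vectors. Dividing by (A-12) proves (A-13).

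We now discard three groups of indices. Overwhelmingly, each has size at most $\epsilon N/3$.

1. Indices with $v(\xi_i)>(Ah)^d$, for large $A$. This uses (A-9), (A-13) and Markov's inequality, which gives the bound $C^NA^{-(d-r)\epsilon N/3}$.
2. Indices with $z_i>R_1$, for large $R_1$. This uses (A-9).
3. Remaining indices with $\underline\sigma_i<h/A'$, for large $A'$. By (A-9) they lie in at most $C_0h^{-r}/A'^2$ clusters. By (3), each of these clusters contains at most $CN(R_1Ah)^r$ of them.

Every other index has $\underline\sigma_i\ge h/A'$ and $v(\xi_i)\le(Ah)^d$. Hence it also has $\bar\sigma_i\le A^dA'^{\,d-1}h$. ∎

**Part 1.** Here $h^{-r}=o(n)$. By (A-9), the indices retained in Lemma A-7 lie in at most $R^2h^2\mathcal E=O(h^{-r})$ clusters. They also satisfy $\|X_i-\mu_i\|_\infty\le R^2h\to0$. This proves (L).

Their parameters have $\sigma\in[h/R,Rh]^d$ and $\mu$ within $R^2h$ of the support. For fixed $\eta$, this nonrandom set meets $O(h^{-r})$ cells. Lemma A-4 applies, with $\mathfrak S$ consisting of this one set of cells.

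**Part 2.** By Lemma A-7 and (A-1) with $\rho=R^2h$, overwhelmingly
$$S_k\le\epsilon N+C_\epsilon\,kNh^r\quad\text{for all }k. \tag{A-16}$$
Here $nh^r\to0$ and $N/n\to\infty$, so Lemma A-3 applies.

**Part 3.** Pass to a subsequence on which $nh^r$ is bounded. Then $N/n\to\infty$. At most $n/l$ clusters contain more than $l$ labels. Use (A-16) with $\epsilon=1/8$ and choose $l$ large, independently of the response law. By (A-6), with $\Pi_D$-probability tending to one, these clusters hold at most $N/4$ points. By symmetry among the unlabeled points, the cluster of $X_N$ has at most $l$ labels with probability at least $1/2-o(1)$.

Given such a partition, the predictive probability of class $0$ is at least
$$\int f_y(0\mid X_N,\beta)\prod_if_y(Y_i\mid X_i,\beta)\,\mathbb G_y(d\beta)\ge c_l>0,$$
where the product runs over the labels in that cluster. The first bound holds because the normalizing constant is at most one. The second follows by restricting $\beta$ to a compact set of positive prior mass.

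Thus $\liminf\mathbb E\,\Pi(Y_N=0\mid D)\ge c_l/2$ along the subsequence, whatever the true class probability is. Consistency fails when $\mathbb P(Y=0\mid x)\equiv c_l/4$. ∎
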